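\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Np}{\mathbb{N}_{>0}}
\newcommand{\En}{\mathrm{En}}
\newcommand{\game}{\mathcal{G}}
\newcommand{\Know}{\mathsf{Know}_{\game}}
\newcommand{\Win}{\mathsf{Win}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\WAlt}{\mathsf{W}_{\mathrm{Alt}}}
\newcommand{\Pred}{\mathsf{Pred}}
\newcommand{\PredAlt}{\mathsf{Pred}^{\mathrm{Alt}}}
\newcommand{\mx}[1]{\lceil #1\rceil}
\newcommand{\dn}{{\downarrow}}

\title{A Short Correctness Proof for the Antichain Algorithms\\
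for Concurrent Parameterized Reachability Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a concurrent parameterized reachability game, Eve tries to reach a
target vertex of a finite arena without being told how many opponents
she faces. Bertrand, Bouyer and Staquet introduced two antichain
iterations for these games. Their main theorem states that, on arenas
that are complete for enabled actions, both iterations stabilize on
the maximal elements of Eve's winning region in the \emph{knowledge
game} (positions with empty knowledge being counted as winning).

In this paper, we give a short and self-contained proof of that
theorem. One equivalence between set inclusions shows that the two
iterations apply the same map, and that on finite antichains this map
is an ordinary attractor step. Neither lattice theory nor reasoning on
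infinite chains is needed. The proof covers non-deterministic arenas
with arbitrary edge constraints. It also shows that stabilization
takes at most $(m+1)(|V|-1)$ iterations, for $|V|$ vertices and $m$
distinct non-trivial constraints. Some arenas require $m(|V|-1)$
iterations.
\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{Parameterized verification.}
Many protocols are designed for a number of participants that is not
known in advance, and a correctness argument must then cover every
value of that number. The algorithmic study of this question for
identical finite-state participants goes back to German and
Sistla~\cite{GS92}; see~\cite{Esp14} for a survey.

\paragraph{Concurrent parameterized games.}
Bertrand, Bouyer and Majumdar~\cite{BBM19} introduced a game version of
the question. One player, Eve, faces a fixed but hidden number of
opponents, and needs a single strategy that reaches her target for all
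values of this number. The transitions she observes exclude some
values. Recording the remaining ones gives a turn-based game, the
knowledge game.

Bertrand, Bouyer and Staquet~\cite{BBS26} (long
version:~\cite{BBS25}) solve the knowledge game symbolically. They
define two sequences of antichains. The first, $(\W^i)_i$, follows the
rules of the game, but each step ranges over all sets of positive
integers. The second, $(\WAlt^i)_i$, is given by an explicit formula.
Their main result~\cite[Theorems 3.18 and 3.19]{BBS26} is that the
sequences are equal, that they stabilize, and that their limit consists
of the maximal winning positions. Its proof develops a calculus of
maximal elements for infinite sets, analyzes infinite increasing
chains to show that the first sequence loses no information, and
finally relates the two sequences through two inclusions, a
monotonicity lemma and an induction.

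\paragraph{Contributions.}
We prove the same result (Theorem~\ref{thm:main}) directly from the
definitions. As in~\cite{BBS26}, arenas have finitely many vertices and
actions, may be non-deterministic, and are complete for enabled
actions, and positions with empty knowledge are included in the
computed region. The constraints on the edges may be any sets of
positive integers.

The proof starts from the meaning of the explicit formula. Given an
action and a set $K_u$ for each vertex $u$, the formula returns the
\emph{largest} knowledge set whose update on reaching $u$ lies
in $K_u$, for all $u$. This gives the identity
\[
  \Pred(S\dn)=\PredAlt(S)\dn
\]
between the two predecessor operators, where $S$ is any set of positions
and $\dn$ denotes downward closure. Hence there is only one sequence
to study. Its terms are visibly finite, so keeping only maximal
elements loses nothing, and their downward closures are the stages of
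the usual attractor.

For termination we count the positions on a path. This shows that the
limit is reached after at most $(m+1)(|V|-1)$ iterations, where $m$ is
the number of distinct non-trivial constraints, whereas~\cite{BBS26}
states no bound. A family of arenas requiring $m(|V|-1)$ iterations
serves as our running example. These bounds concern the number of
iterations only: the antichains can be exponentially large.

\paragraph{Related work.}
The closest work is of course~\cite{BBS26,BBS25}, to which the
algorithms and the theorem are due. The above identity is implicit
there: it can be assembled from Lemma~3.16 of~\cite{BBS26} and the two
inclusions in the proof of its Theorem~3.18. Our simplification is to
prove it directly and first, which makes most of the other
intermediate results unnecessary.

The tools are classical. Antichains for games of imperfect information
come from~\cite{DDR06,CDHR07}. In that setting, controllable
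predecessors are computed by choosing one maximal set for each
observation~\cite{Alpaga,DR11}, and our Lemma~\ref{lem:identity} is
the same idea with vertices as observations.
Lemma~\ref{lem:winning} is the textbook attractor
argument~\cite{GoG}. The fact that knowledge can shrink only a few times
along a play underlies the polynomial-space algorithm
of~\cite{BBM19}. The same monotonicity is used for multi-environment
Markov decision processes~\cite{VJJ23}, and Asta and Avni~\cite{AA26}
bound the length of plays in a related model by a count similar to
the one in Lemma~\ref{lem:stable}.

\section{Concurrent Parameterized Games}\label{sec:games}

We recall the model of~\cite{BBM19}, in the notation of~\cite{BBS26}.
Numbers of opponents range over the set $\Np$ of positive integers. An
intersection of no subsets of $\Np$ is understood to be $\Np$.

\begin{definition}[Parameterized arena]\label{def:arena}
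A \emph{parameterized arena} consists of a finite set $V$ of vertices,
a finite set $\Sigma$ of actions, and a map
$\Delta:V\times\Sigma\times\Np\to\mathcal{P}(V)$. The set $\En(v)$ of
actions \emph{enabled} at $v$ contains those $a$ for which
$\Delta(v,a,k)\neq\emptyset$ for some $k$. We require
\emph{completeness for enabled actions}: if $a\in\En(v)$, then
$\Delta(v,a,k)\neq\emptyset$ for all $k$.
\end{definition}

The \emph{constraints} of the arena are the sets
\[
  \nabla(v,a,u)=\{k\in\Np\mid u\in\Delta(v,a,k)\}
  \qquad(v,u\in V,\ a\in\Sigma).
\]
A constraint is \emph{non-trivial} if it differs from $\emptyset$ and
from $\Np$, and $m$ denotes the number of distinct non-trivial
constraints. Thus $m\le|V|^2|\Sigma|$. For $U\subseteq V$, let
\begin{equation}\label{eq:exact}
  \nabla(v,a,U)
  =\bigcap_{u\in U}\nabla(v,a,u)\setminus\bigcup_{u\notin U}\nabla(v,a,u)
  =\{k\in\Np\mid\Delta(v,a,k)=U\}.
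\end{equation}

A \emph{reachability game} $\game$ is an arena together with a target
$t\in V$. A number $k$, hidden from Eve, is fixed for the whole play.
At vertex $v$, Eve selects $a\in\En(v)$ as a function of the past
vertices and actions, and the play moves to an adversarially chosen
vertex of $\Delta(v,a,k)$. The play stops if no action is enabled. Eve
\emph{wins from $v$} if she has a strategy under which, for every $k$,
every play from $v$ visits $t$.

\begin{example}\label{ex:arena}
Let $n\ge1$ and $m\ge2$, and partition $\Np$ into non-empty intervals
$B_1,\dots,B_m$, called blocks. The vertices are $v_1,\dots,v_n,t$, and
the transitions are
\[
  \Delta(v_\ell,b,k)=\{v_{\ell+1}\}\quad(\ell<n),
  \qquad
  \Delta(v_n,a_j,k)=
  \begin{cases}
    \{t\}&\text{if }k\in B_j,\\
    \{t,v_1\}&\text{otherwise}
  \end{cases}
  \quad(1\le j\le m).
\]
No other action is enabled. The non-trivial constraints are the $m$
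sets $\Np\setminus B_j$. Eve wins by trying $a_1,\dots,a_m$ on her
successive visits to $v_n$.
\end{example}

\paragraph{Knowledge game.}
A \emph{position} is an element $x=(v,K)$ of
$V_E=V\times\mathcal{P}(\Np)$. Its \emph{knowledge} $K$ contains the
numbers that Eve still considers possible. For $a\in\En(v)$ and
$u\in V$, the corresponding \emph{update} of $x$ is
\[
  x\cdot(a,u)=\bigl(u,\ K\cap\nabla(v,a,u)\bigr).
\]

\begin{definition}[Knowledge game~\cite{BBM19}]\label{def:knowledge}
The game $\Know$ is played in rounds by Eve and Adam. From a position
$x=(v,K)$, Eve moves to a triple $(v,K,a)$ with $a\in\En(v)$. Adam then
moves to an update $x\cdot(a,u)$ whose knowledge is non-empty. A play
goes on as long as a move is available, and Eve wins it if it visits
$F=\{t\}\times\mathcal{P}(\Np)$.
\end{definition}

No move enters a position with empty knowledge, so the status of such
positions is a matter of convention. They are placed in the initial
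antichain in~\cite{BBS26}, and are excluded from the statement about
strategies~\cite[Theorem 3.12]{BBS26}. Accordingly, we define the
\emph{winning region} as
\[
  \Win=\{(v,K)\in V_E\mid K=\emptyset
  \text{ or Eve has a winning strategy from $(v,K)$ in }\Know\}.
\]

The next result explains the interest of $\Win$. It plays no part in
the proof of the main theorem, and is used only for
Corollary~\ref{cor:game}.

\begin{theorem}[\cite{BBM19}]\label{thm:bbm}
Suppose that the constraints are finite unions of intervals or
semilinear sets. Then Eve wins $\game$ from $v$ if and only if
$(v,\Np)\in\Win$.
\end{theorem}

\section{Correctness of the symbolic algorithms}\label{sec:proof}

Fix a reachability game $\game$. We recall the two iterations, show
that they are one and the same attractor computation, and then bound
its length and identify its limit.

\subsection{Antichains of positions}

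Positions are ordered by $(v,K)\sqsubseteq(v',K')$ if $v=v'$ and
$K\subseteq K'$. For $L\subseteq V_E$, let $L\dn$ be the set of
positions that are below or equal to some element of $L$, and let
$\mx{L}$ be the set of maximal elements of $L$. The set $L$ is an
\emph{antichain} if $L=\mx{L}$. We need only two facts:
\begin{equation}\label{eq:order}
  \mx{L\dn}=\mx{L}\quad\text{for every }L,
  \qquad\qquad
  \mx{L}\dn=L\dn\quad\text{for finite }L.
\end{equation}
The first holds because $L\subseteq L\dn$ and every element of $L\dn$
is below an element of $L$. The second holds because every element of
a finite ordered set is below a maximal one. The \emph{join} of two
sets of positions is
\[
  L\sqcup L'=\mx{L\dn\cup L'\dn}.
\]
It is an antichain, and equals $\mx{L\cup L'}$ by the first fact.

\subsection{The two fixed-point computations}

The following is Definitions~3.8 and~3.14 of~\cite{BBS26}, with the
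auxiliary operators $\mathsf{KPred}$ and $\mathsf{KPred}^{\mathrm{Alt}}$
unfolded.

\begin{definition}[\cite{BBS26}]\label{def:iterations}
For $v\in V$, $a\in\En(v)$ and a family $\vec K=(K_u)_{u\in V}$ of
subsets of $\Np$, let
\[
  \Phi_{v,a}(\vec K)
  =\bigcup_{U\subseteq V}\Bigl(\nabla(v,a,U)\cap\bigcap_{u\in U}K_u\Bigr).
\]
Given $S\subseteq V_E$, call $\vec K$ an \emph{$S$-family} if
$(u,K_u)\in S$ for all $u\in V$, and let
\begin{align*}
  \Pred(S)&=\{(v,K)\in V_E\mid
     \exists a\in\En(v)\ \forall u\in V:\ (v,K)\cdot(a,u)\in S\},\\
  \PredAlt(S)&=\{(v,\Phi_{v,a}(\vec K))\mid
     v\in V,\ a\in\En(v),\ \vec K\text{ is an $S$-family}\}.
\end{align*}
The two sequences start from
$\W^0=\WAlt^0=\{(t,\Np)\}\cup\{(v,\emptyset)\mid v\neq t\}$ and
continue with
\[
  \W^{i+1}=\W^i\sqcup\Pred(\W^i\dn),
  \qquad\qquad
  \WAlt^{i+1}=\WAlt^i\sqcup\PredAlt(\WAlt^i).
\]
\end{definition}

\begin{example}\label{ex:iteration}
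Consider the arena of Example~\ref{ex:arena}. When $K_t=\Np$, we have
$\Phi_{v_n,a_j}(\vec K)=B_j\cup K_{v_1}$, and
$\Phi_{v_\ell,b}(\vec K)=K_{v_{\ell+1}}$ for $\ell<n$. By induction on
$i$, the sets paired with $v_\ell$ in $\WAlt^i$ are therefore all the
unions of exactly $\min(m,\lfloor(i+\ell-1)/n\rfloor)$ blocks. The
sequence first reaches its limit at $i=mn=m(|V|-1)$. On the way, it
pairs $v_1$ with $\binom{m}{\lfloor m/2\rfloor}$ different sets at once.
\end{example}

\subsection{A single computation}

The following lemma is the core of the proof.

\begin{lemma}\label{lem:identity}
For every $S\subseteq V_E$, we have $\Pred(S\dn)=\PredAlt(S)\dn$.
\end{lemma}

\begin{proof}
Fix a position $(v,K)$, and consider $a\in\En(v)$ and a family
$\vec K$. By~\eqref{eq:exact}, a number $k$ belongs to $\nabla(v,a,U)$
for exactly one set $U$, namely $\Delta(v,a,k)$. Hence
$k\in\Phi_{v,a}(\vec K)$ if and only if $k\in K_u$ for every
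$u\in\Delta(v,a,k)$, that is, for every $u$ with $k\in\nabla(v,a,u)$.
Applying this to all $k\in K$ gives
\begin{equation}\label{eq:key}
  K\subseteq\Phi_{v,a}(\vec K)
  \quad\Longleftrightarrow\quad
  \forall u\in V:\ K\cap\nabla(v,a,u)\subseteq K_u.
\end{equation}
Now quantify both sides existentially over $a\in\En(v)$ and over
$S$-families $\vec K$. The left side becomes $(v,K)\in\PredAlt(S)\dn$.
The sets $K_u$ are chosen independently of one another, so the right
side becomes $(v,K)\in\Pred(S\dn)$.
\end{proof}

From now on, we write $A_i=\W^i\dn$. In particular,
$A_0=F\cup(V\times\{\emptyset\})$.

\begin{proposition}\label{prop:attractor}
For every $i\ge0$, the sets $\W^i$ and $\WAlt^i$ are the same finite
antichain, and
\begin{equation}\label{eq:attractor}
  A_{i+1}=A_i\cup\Pred(A_i).
\end{equation}
\end{proposition}

\begin{proof}
A join depends only on the downward closures of its arguments. So
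Lemma~\ref{lem:identity} gives
$S\sqcup\Pred(S\dn)=S\sqcup\PredAlt(S)$ for every $S$: the two
sequences iterate the same map from the same finite antichain. As $V$
and $\Sigma$ are finite, $\PredAlt$ maps finite sets to finite sets.
By induction, $\W^{i+1}=\mx{\W^i\cup\PredAlt(\W^i)}$ is the set of
maximal elements of a finite set. By~\eqref{eq:order} and
Lemma~\ref{lem:identity},
\[
  A_{i+1}=\W^i\dn\cup\PredAlt(\W^i)\dn=A_i\cup\Pred(A_i).\qedhere
\]
\end{proof}

\subsection{The limit and the winning region}

It remains to analyze~\eqref{eq:attractor}, in which antichains no
longer appear. The \emph{rank} of a position in $\bigcup_iA_i$ is the
least $i$ such that it belongs to $A_i$. By~\eqref{eq:attractor}, for
each position $x$ of rank $i\ge1$ we can fix an enabled action $a_x$
such that $x\cdot(a_x,u)\in A_{i-1}$ for all $u\in V$. Let
\[
  N=(m+1)(|V|-1).
\]

\begin{lemma}\label{lem:stable}
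No position has rank greater than $N$. Hence $A_i=A_N$ for all
$i\ge N$.
\end{lemma}

\begin{proof}
If $x$ has rank $i\ge2$, then some update $x\cdot(a_x,u)$ has rank
exactly $i-1$, since otherwise $x\in\Pred(A_{i-2})\subseteq A_{i-1}$.
A position of rank $r\ge1$ thus starts a sequence of successive
updates with ranks $r,r-1,\dots,1$. These $r$ positions are distinct.
They lie outside $A_0$, so none has vertex $t$ or empty knowledge.

Each update intersects the knowledge with a constraint, after which the
knowledge stays inside that constraint. So each constraint changes the
knowledge at most once, and along our sequence only non-trivial
constraints can change it. The sequence therefore involves at most
$m+1$ knowledge sets and $|V|-1$ vertices, whence $r\le N$.
\end{proof}

\begin{lemma}\label{lem:winning}
$A_N=\Win$.
\end{lemma}

\begin{proof}
Both sets contain all positions with empty knowledge. Start from a
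position of $A_N$ with non-empty knowledge, and let Eve play $a_x$ at
each position $x$ of positive rank. Adam can always answer, by
completeness for enabled actions, and each answer has smaller rank and
non-empty knowledge. The play thus reaches a position of $A_0$ with
non-empty knowledge, which belongs to $F$.

Now let $x\notin A_N$. Since $\Pred(A_N)\subseteq A_{N+1}=A_N$, every
enabled action $a$ admits an update $x\cdot(a,u)\notin A_N$. This
update is outside $A_0$, so its knowledge is non-empty and Adam may
move to it. In this way Adam keeps the play outside $A_N$, either
forever or until Eve has no move. As $F\subseteq A_N$, Eve does not
win from $x$.
\end{proof}

We arrive at the main theorem of~\cite{BBS26}, with an explicit bound
on the number of iterations.

\begin{theorem}\label{thm:main}
Let $\game$ be a reachability game on an arena as in
Definition~\ref{def:arena}, with $m$ distinct non-trivial constraints.
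\begin{enumerate}
\item For every $i\ge0$, $\W^i=\WAlt^i$, and this set is a finite
  antichain.
\item Both sequences are constant from index $(m+1)(|V|-1)$ on.
\item Their limits satisfy $\W^\infty=\WAlt^\infty=\mx{\Win}$ and
  $\W^\infty\dn=\Win$. In particular, for $K\neq\emptyset$, Eve has a
  winning strategy from $(v,K)$ in $\Know$ if and only if
  $K\subseteq K'$ for some $(v,K')\in\W^\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first item is in Proposition~\ref{prop:attractor}. Since $\W^i$ is
an antichain, \eqref{eq:order} gives $\W^i=\mx{A_i}$. For $i\ge N$, we
have $\W^i\dn=A_i=\Win$ by Lemmas~\ref{lem:stable}
and~\ref{lem:winning}, and hence $\W^i=\mx{\Win}$.
\end{proof}

Since $(v,\Np)$ is maximal in $V_E$, Theorems~\ref{thm:bbm}
and~\ref{thm:main} together solve the parameterized game itself.

\begin{corollary}\label{cor:game}
If the constraints are finite unions of intervals or semilinear sets,
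then Eve wins $\game$ from $v$ if and only if $(v,\Np)\in\W^N$.
\end{corollary}

\section{Comparison with the original proof}\label{sec:comparison}

Nothing in this section is needed for Theorem~\ref{thm:main}.

\paragraph{Intermediate results.}
The table below lists the steps of~\cite{BBS26}, with their numbers in
that paper, and what takes their place here. The savings are in the
first three rows. In the fourth, an argument of similar length gives a
stronger conclusion.

\begin{center}
\small
\begin{tabular}{@{}p{0.53\textwidth}p{0.41\textwidth}@{}}
\toprule
In~\cite{BBS26} & Here\\
\midrule
Maximal elements and joins of infinite sets, and a preorder on sets
(Propositions 3.4 and 3.5, Lemma 3.6)
& The two facts~\eqref{eq:order}\\
\addlinespace
Infinite increasing chains of predecessors (Lemma 3.10,
Corollary 3.11)
& Not needed, as the antichains are finite from the outset\\
\addlinespace
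Monotonicity of $\PredAlt$, two inclusions, and an induction
(Lemma 3.16, Theorem 3.18)
& The equivalence~\eqref{eq:key}\\
\addlinespace
Termination in a finite lattice (Lemma 3.15)
& Lemma~\ref{lem:stable}, with a polynomial bound\\
\addlinespace
Attractor argument (Theorem 3.12)
& Attractor argument (Lemma~\ref{lem:winning})\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{The role of finiteness.}
The longest proof printed in~\cite{BBS26} is that of its Lemma~3.10:
every element of $\Pred(\W^i\dn)$ is below a maximal one. This is now
immediate, as that set is the downward closure of the finite set
$\PredAlt(\W^i)$. Knowing only that $\W^i$ is an antichain would not be
enough, which is why it pays to establish finiteness first.

\begin{example}
Let $V=\{v,p,q,t\}$ and $\Delta(v,a,k)=\{p,q\}$ for all $k$, with no
other enabled action. Let $E$ be the set of positive even numbers, and
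consider the infinite antichain
\[
  S=\{(v,\emptyset),(t,\Np),(q,E)\}\cup
    \{(p,\{2,4,\dots,2j\}\cup\{2j+1\})\mid j\ge1\}.
\]
Then $\Pred(S\dn)$ consists of the positions $(v,K)$ with $K$ a finite
subset of $E$. It has no maximal element.
\end{example}

\paragraph{Effectiveness.}
Our proof also justifies the two implementations of~\cite{BBS26}. Let
$\mathcal{K}$ be the finite Boolean algebra generated by the
constraints. The definition of $\Phi_{v,a}$ gives
$\WAlt^i\subseteq V\times\mathcal{K}$ by induction. The sequence can be
computed whenever Boolean operations and the inclusion test are
effective, as they are for finite unions of intervals and for
semilinear sets. Moreover, by Lemma~\ref{lem:identity},
\[
  \PredAlt(\W^i)\ \subseteq\ \Pred(\W^i\dn)\cap(V\times\mathcal{K})
  \ \subseteq\ \PredAlt(\W^i)\dn .
\]
These three sets have the same downward closure, so searching for
predecessors only within $\mathcal{K}$ still produces $\W^{i+1}$.
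Finally, \eqref{eq:key} shows that
\[
  \Phi_{v,a}(\vec K)
  =\bigcap_{u\in V}\bigl(K_u\cup(\Np\setminus\nabla(v,a,u))\bigr),
\]
so that each value of $\Phi_{v,a}$ takes $O(|V|)$ set operations, with
no enumeration of the subsets of $V$.

\section{Conclusion}\label{sec:conclusion}

The two antichain algorithms of Bertrand, Bouyer and Staquet iterate
the same map, which performs one attractor step on a finitely generated
downward-closed set. This follows from the single
equivalence~\eqref{eq:key}, and reduces their correctness theorem to the
standard argument for reachability games. Since each constraint refines
Eve's knowledge at most once, the number of iterations is at most
$(m+1)(|V|-1)$, and the arenas of Example~\ref{ex:arena} come within
$|V|-1$ of this bound.

\end{document}
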